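\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}

\def\hh{\mathfrak h}
\def\mm{\mathfrak m}
\def\cc{\mathbb{C}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\MM{M_d(\cc)}
\def\one{\mathbf{1}}
\def\Id{{\rm Id}}
\def\HS{{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\noindent}

\title{Concentration Inequalities for Adaptive Measurements\\ of Quantum Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time averages of bounded functions of the outcomes obtained by measuring the output of an irreducible, $d$-dimensional, discrete time quantum Markov chain. Each measurement is selected from a prescribed family according to the earlier outcomes, and may involve an $m$-dimensional quantum memory which can be reset at will. We obtain: (i) a Bernstein-type bound, uniform over strategies and initial states, for deviations above the largest attainable long-run mean, with a variance factor proportional to $d\min\{d,m\}$; (ii) a proof that this dimensional factor is optimal, already for the completely depolarising channel; (iii) a Bernstein-type bound with a dimension-free exponent, valid when all strategies have the same long-run mean and the memory is initially uncorrelated with the system; (iv) an extension of (i), with a different constant, to feedback on the system, provided that the controlled dynamics is irreducible. No purification or filter stability is assumed. This answers the question of Girotti, Garrahan and Gu\c{t}\u{a} on concentration under adaptive measurements.
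\end{abstract}

\section{Introduction}

In a quantum Markov chain, a system meets a stream of fresh probes, one per time step, and its reduced state evolves by iterating a quantum channel $\Phi$. An experimenter learns about the system by measuring the probes after they leave it. If $\Phi$ is irreducible and the same measurement is used every time, then time averages of the outcomes obey a law of large numbers \cite{KM}, a central limit theorem \cite{AGS} and a large deviation principle \cite{HG}.

Finite-time bounds were obtained by Benoist, H\"anggli and Rouz\'e \cite{BHR} in continuous time, and by Girotti, Garrahan and Gu\c{t}\u{a} \cite{GGG}, whose work is our starting point. Building on the classical results \cite{Le,GO}, the latter authors bound the probability of a deviation $\gamma$ after $n$ steps by exponentials with exponents of order
\[
-\frac{n\varepsilon\gamma^2}{b^2+c\gamma}\qquad\text{and}\qquad-\frac{n\gamma^2}{c^2\tau^2}.
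\]
Here $b^2$ and $c$ are the stationary variance and the magnitude of the function being averaged, $\varepsilon$ is the spectral gap of the multiplicative symmetrization $\Phi^\dagger\Phi$, and $\tau$ is the uniform norm of the pseudoresolvent $(\Id-\Phi)^{-1}$. Their methods also cover measurements which follow a schedule fixed in advance. They ask for an extension to \emph{adaptive} measurements, which are chosen according to the earlier outcomes \cite[Subsection 5.3 and Section 6]{GGG}. The motivation comes from estimation theory, where adaptive measurements assisted by a quantum memory attain the quantum Fisher information of the output \cite{GG}.

Consider first independent probes. Suppose that the experimenter has a menu of measurements whose outcomes carry bounded scores, and let $S_n$ be the total score. There is in general no concentration of $S_n$ around its own mean, because the first outcome may determine all later choices. However, if $v_+$ is the largest mean score on the menu, then $S_n-nv_+$ is a supermartingale, and Azuma's inequality bounds its upper tail for all strategies at once. This is the statement that we want to extend to correlated probes, with $v_+$ the largest attainable long-run mean.

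The difficulty is that the mixing of $\Phi$ only concerns the average state. The state conditioned on the outcomes can remember a lucky event for an arbitrarily long time, and an adaptive strategy can keep profiting from it. The Poisson equation used in \cite{GO,GGG} becomes the Bellman equation of a partially observed control problem. Even for classical systems, bounded solutions of this equation are obtained under additional hypotheses \cite{Pl} or are assumed to exist \cite{JJN}. The long-run value of such problems cannot be approximated by any algorithm in general \cite{MHC}, and recent positive results use Doeblin or revealing conditions \cite{CLSZ,ACL}. In our setting, no solution of the Bellman equation can be bounded in terms of $\Phi$ and $c$ (Subsection \ref{ss:opt}).

Let $d$ be the dimension of the system, and let $r$ be the smaller of $d$ and the dimension of the experimenter's quantum memory, so that $r=1$ if there is no such memory. We work in discrete time and assume that the memory can be reset at will. We prove the following.
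\begin{itemize}
\item For every irreducible $\Phi$, the excess $S_n-nv_+$ satisfies a Bernstein-type upper tail bound, uniformly over strategies, with a variance factor of order at most $dr\,c^2\tau$. The centre $nv_+$ is attainable on the scale $\sqrt n$ ({\bf Theorem \ref{th:main}}).
\item The factor $dr$ is optimal, even for a channel which mixes in one step ({\bf Theorem \ref{th:opt}}). In the worst case, adaptivity therefore costs a factor $d$ with classical memory and a factor $d^2$ with quantum memory.
\item If all strategies have the same long-run mean, and the memory is initially uncorrelated with the system, then the dimension disappears from the exponent ({\bf Theorem \ref{th:free}}). For a single measurement this recovers the Bernstein-type bound of \cite{GGG} up to universal constants, without its assumption that $\Phi^\dagger\Phi$ is irreducible.
\item Theorem \ref{th:main} remains true, with a different constant, under feedback on the system, provided that some random choice of the controls gives an irreducible channel ({\bf Theorem \ref{th:fb}}).
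\end{itemize}

The proof of Theorem \ref{th:main} replaces the Poisson equation by an estimate for a gambler who collects the excess score and quits when ruined. It borrows the ratio of expected reward to expected time from Gittins \cite{Gi}, and the counting of last exit times from the theory of ballot problems \cite{Ta}. Theorem \ref{th:free} involves the smallest nonzero singular value of $\Id-\Phi$. For classical chains this gap was introduced by Chatterjee \cite{Ch}. Huang and Li \cite{HL} derived Bernstein-type bounds by applying it to an exponentially tilted quantity, and Zhu \cite{Zh} developed a resolvent approach. We follow the same principle, and add a noncommutative estimate (Lemma \ref{lem:ens}) which is insensitive to how the measurements are chosen.

Section \ref{sec:pre} describes the model. Section \ref{sec:gen} treats general menus, and Section \ref{sec:unb} those with a single long-run mean. Section \ref{sec:ext} deals with feedback and two applications, and Section \ref{sec:con} lists what remains open.

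\section{Notation and preliminaries}\label{sec:pre}

\subsection{Channels and pseudoresolvents}

The system has Hilbert space $\hh=\cc^d$. We denote the operator, trace and Hilbert--Schmidt norms by $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\HS$. Let $\Phi$ be a unital completely positive map on $\MM$, and let $\Phi^*$ be its trace preserving dual. Except in Subsection \ref{ss:fb}, we assume that $\Phi$ is irreducible:

\medskip\noindent
{\bf Hypothesis (H):} $\Phi^*$ has exactly one invariant state $\sigma$, and $\sigma>0$.
\medskip

The KMS norm of an observable $x$ and the dual norm of a matrix $\nu$ are
\[
\|x\|_2=\|\sigma^{\frac14}x\sigma^{\frac14}\|_\HS,\qquad
\|\nu\|_*=\|\sigma^{-\frac14}\nu\sigma^{-\frac14}\|_\HS .
\]
The Cauchy--Schwarz inequality gives $|\tr(\nu x)|\le\|\nu\|_*\|x\|_2$, and $\|x\|_2^2\le\tr(\sigma x^2)$ for selfadjoint $x$. With respect to $\|\cdot\|_*$, the map $\nu\mapsto\tr(\nu)\sigma$ is an orthogonal projection and $\Phi^*$ is a contraction \cite{TKRWV,GGG}.

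By (H), $\Id-\Phi$ is invertible on $\mathcal F=\{x:\tr(\sigma x)=0\}$. We put
\[
\tau=\max\big\{1,\|(\Id-\Phi)^{-1}_{|\mathcal F}\|_\infty\big\},\qquad
\tau_2=\max\big\{1,\|(\Id-\Phi)^{-1}_{|\mathcal F}\|_2\big\},
\]
where the norms are induced by $\|\cdot\|$ and $\|\cdot\|_2$ respectively. These constants enter the proofs through two inequalities. First, let
\[
J=\lceil128\tau\rceil,\qquad \overline\Phi=\frac1J\sum_{j=0}^{J-1}\Phi^j .
\]
If $\|x\|\le1$, then $x-\tr(\sigma x)\one=A-\Phi(A)$ with $\|A\|\le2\tau$, so $\|\overline\Phi(x)-\tr(\sigma x)\one\|\le4\tau/J$. Hence, for all states $\rho,\omega$ on $\hh$,
\begin{equation}\label{eq:mix}
\|\overline\Phi^*(\rho)-\overline\Phi^*(\omega)\|_1\le\tfrac1{16}.
\end{equation}
Second, duality gives $\|\nu\|_*\le\tau_2\|\nu-\Phi^*(\nu)\|_*$ for traceless $\nu$. For $0<z\le1$ we have
\[
\|\nu-z\Phi^*(\nu)\|_*^2-z\|\nu-\Phi^*(\nu)\|_*^2=(1-z)\big(\|\nu\|_*^2-z\|\Phi^*(\nu)\|_*^2\big)\ge0,
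\]
and therefore
\begin{equation}\label{eq:res}
\|\nu\|_*\le\tau_2\,z^{-\frac12}\|\nu-z\Phi^*(\nu)\|_*\qquad\text{if }\tr(\nu)=0 .
\end{equation}

\subsection{Adaptive measurements}\label{ss:model}

The experimenter has unlimited classical memory and a quantum memory with finite dimensional Hilbert space $\mm$. The choice $\mm=\cc$ describes ordinary adaptive measurements. We set $r=\min\{d,\dim\mm\}$ and denote by $\rho^\hh$ and $\rho^\mm$ the marginals of an operator $\rho$ on $\hh\otimes\mm$. Every $\rho\ge0$ satisfies the standard inequality
\begin{equation}\label{eq:dom}
\rho\le r\,\one\otimes\rho^\mm .
\end{equation}
For $\rho$ of rank one this is the Cauchy--Schwarz inequality applied to a Schmidt decomposition, and the general case follows by linearity.

A \emph{setting} $\alpha$ consists of a finite set $I_\alpha$ of outcomes, real scores $f(\alpha,i)$, and completely positive maps $\Phi_{\alpha,i}$ on the operators on $\hh\otimes\mm$, such that
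\begin{equation}\label{eq:nosig}
\sum_{i\in I_\alpha}\Phi_{\alpha,i}(x\otimes\one)=\Phi(x)\otimes\one,\qquad x\in\MM .
\end{equation}
These maps describe one interaction followed by a possibly imperfect joint measurement of the probe and the memory. Every such operation satisfies \eqref{eq:nosig}, and conversely every family satisfying \eqref{eq:nosig} can be realised in this way \cite{ESW}. For $\mm=\cc$ the settings are the unravellings of \cite[Subsection 5.3]{GGG}.

A \emph{menu} is a nonempty, possibly infinite, set of settings with uniformly bounded scores which is \emph{closed under resets}. This means that, for each of its settings $\alpha$ and each state $\mu$ on $\mm$, it contains the setting with the same scores and with maps $\rho\mapsto\Phi_{\alpha,i}^*(\rho^\hh\otimes\mu)$. The requirement is void if $\mm=\cc$. We define
\[
c=\sup_{\alpha,i}|f(\alpha,i)|,\qquad
a=\sup_\alpha\Big\|\sum_{i\in I_\alpha}|f(\alpha,i)|\,\Phi_{\alpha,i}(\one)\Big\| .
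\]
Thus $a\le c$ bounds the expected absolute score of one step. We exclude the trivial case $a=0$.

A \emph{strategy} chooses the setting $\alpha_k$ as a function of the earlier outcomes $X_1,\dots,X_{k-1}$. For an initial state $\rho$ on $\hh\otimes\mm$, the law of the outcomes and the total score are
\[
\PP_\rho(X_1=i_1,\dots,X_n=i_n)=\tr\big(\Phi^*_{\alpha_n,i_n}\cdots\Phi^*_{\alpha_1,i_1}(\rho)\big),\qquad
S_n=\sum_{k=1}^nf(\alpha_k,X_k).
\]
We omit the strategy from the notation. Strategies and stopping times are defined on all records, including those of probability zero, and our bounds extend to randomised strategies by averaging. We will often use that $\PP_\rho$ is linear in $\rho$. We will also use that, given the first $k$ outcomes, the remaining ones are generated by another strategy starting from the conditional state $\rho_k$.

Finally, let $V_n(\rho)=\sup\EE_\rho[S_n]$, where the supremum is over strategies, and let
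\[
v_+=\lim_{n\to\infty}\frac{V_n(\rho)}{n}.
\]
We define $v_-$ in the same way with an infimum. Theorem \ref{th:main}, applied to $f$ and $-f$, shows that both limits exist and do not depend on $\rho$.

\section{General Adaptive Measurements}\label{sec:gen}

\subsection{Bernstein-type Inequality}

\begin{theo}\label{th:main}
Assume (H), fix a menu, and let $K=128\,dr\,a(c+4aJ)$ with $J=\lceil128\tau\rceil$. There is a number $v_+$ such that the following hold for every state $\rho$ on $\hh\otimes\mm$ and every $n\ge1$.
\begin{enumerate}
\item For every strategy and every $\gamma>0$,
\begin{equation}\label{eq:main}
\PP_\rho\Big(\max_{k\le n}(S_k-kv_+)\ge n\gamma\Big)\le\exp\Big(1-\frac{n\gamma^2}{8K+4c\gamma}\Big).
\end{equation}
\item $-3\sqrt{Kn}\le V_n(\rho)-nv_+\le\sqrt{Kn}$.
\item For every integer $1\le N\le n$ there is a strategy, depending on $\rho$, $n$ and $N$, such that
\[
\PP_\rho\Big(\max_{k\le n}|S_k-kv_+|>204\sqrt{KnN}+4cN\Big)\le2e^{-N}.
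\]
\end{enumerate}
\end{theo}

Changing the sign of $f$ gives the corresponding bound for deviations below $v_-$. We have not tried to optimise the numerical constants.

\begin{proof}
The proof has six steps. The first three establish a one-sided second moment bound, from which the last three deduce the statements.

\step{1. A worst state.}
For $\ell\ge1$, consider the set of real numbers $w$ for which there is a state $\omega$ on $\hh\otimes\mm$ with
\begin{equation}\label{eq:worst}
\EE_\omega[S_T-wT]\le0\qquad\text{for all strategies and all stopping times }T\le\ell .
\end{equation}
This set contains $a$, and taking $T=1$ shows that it lies in $[-a,\infty)$. It is closed because the state space is compact. Hence it is a half-line $[w_\ell,\infty)$. The numbers $w_\ell\in[-a,a]$ are nondecreasing in $\ell$, and we call their limit $v_+$. Step 4 shows that this agrees with the definition in Subsection \ref{ss:model}.

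Until the end of step 3, we fix $n$, a number $w\in[w_{n+J},a]$, and a state $\omega$ satisfying \eqref{eq:worst} with $\ell=n+J$. We write
\[
Z_k=S_k-kw,\qquad\xi_k=Z_k-Z_{k-1}.
\]
Then $|\xi_k|\le2c$, and the conditional expectation of $|\xi_k|$ given the earlier outcomes is at most $2a$. A gambler who starts with $y\ge0$, receives the amounts $\xi_k$ and quits when ruined has capital
\[
Y_k=(y+Z_k)\,1_{\{y+Z_j>0\text{ for all }0\le j\le k\}}\ge0 .
\]
Let $H(\rho,y)$ be the supremum of $\EE_\rho[Y_T]$ over strategies and stopping times $0\le T\le n$. Put $\bar\omega=\overline\Phi^*(\omega^\hh)$. We claim that, for every state $\mu$ on $\mm$,
\begin{equation}\label{eq:Hworst}
H(\bar\omega\otimes\mu,y)\le y+2c+2aJ .
\end{equation}
Fix a strategy and $T\le n$, and let $T'$ be the minimum of $T$ and the time of ruin. The debt at ruin is at most $2c$, so $Y_T\le y+2c+Z_{T'}$. Now start from $\omega$, use an arbitrary setting for $j<J$ steps, reset the memory to $\mu$, and run the given strategy until its time $T'$, ignoring the first $j$ outcomes. By \eqref{eq:nosig} and \eqref{eq:worst},
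\[
0\ge-2aj+\EE_{\Phi^{*j}(\omega^\hh)\otimes\mu}[Z_{T'}].
\]
Averaging over $j$ proves \eqref{eq:Hworst}.

\step{2. From the worst state to all states.}
Let $R=2c+16aJ$. We prove that
\begin{equation}\label{eq:harnack}
H(\rho,y)\le8dr\,(y+R)\qquad\text{for all states $\rho$ and all }y\ge0 .
\end{equation}
The next lemma compares a gambler who knows the conditional state with one who does not.

\begin{lemma}\label{lem:dec}
Let $\bar\rho,\bar\omega$ be states on $\hh$. Let $(\nu_x)$ and $(G_x)$ be finite families of positive semidefinite operators on $\hh\otimes\mm$, with $\sum_x\nu_x^\hh\le\bar\rho$. Suppose that $\tr((\bar\omega\otimes\mu)G_x)\le\lambda_0$ and $\|G_x\|\le\lambda_1$ for all $x$ and all states $\mu$. Then
\[
\sum_x\tr(\nu_xG_x)\le2dr\lambda_0+2\lambda_1\|\bar\rho-\bar\omega\|_1 .
\]
\end{lemma}

\begin{proof}
Put $M_x=(\bar\rho^{-1/2}\otimes\one)\nu_x(\bar\rho^{-1/2}\otimes\one)$, with the inverse taken on the support. Then $\sum_xM_x^\hh\le\one$, and so $\sum_x\tr(M_x)\le d$. Define a seminorm $\mathcal N$ on $\MM$ by
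\[
\mathcal N(A)^2=\sum_x\big\|G_x^{1/2}(A\otimes\one)M_x^{1/2}\big\|_\HS^2 .
\]
The sum to be estimated is $\mathcal N(\bar\rho^{1/2})^2$, and $\mathcal N(A)^2\le\lambda_1\|A\|_\HS^2$ for every $A$. By \eqref{eq:dom},
\[
\mathcal N(\bar\omega^{1/2})^2\le r\sum_x\tr\big((\bar\omega\otimes M_x^\mm)G_x\big)\le r\lambda_0\sum_x\tr(M_x)\le dr\lambda_0 .
\]
The claim follows from the triangle inequality and the Powers--St{\o}rmer inequality $\|\bar\rho^{1/2}-\bar\omega^{1/2}\|_\HS^2\le\|\bar\rho-\bar\omega\|_1$ \cite{PS}.
\end{proof}

Let $\theta=\sup_{\rho,y}H(\rho,y)/(y+R)$, which is finite since $H(\rho,y)\le y+2cn$. Fix $\rho$, $y$, a strategy and $T\le n$. To each record $x=(i_1,\dots,i_j)$ of length $0\le j<J$ we associate:
\begin{itemize}
\item the operator $\nu_x=J^{-1}\Phi^*_{\alpha_j,i_j}\cdots\Phi^*_{\alpha_1,i_1}(\rho)$ and its trace $p_x$;
\item the value $y_x$ of $Y_{T\wedge j}$ on this record;
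\item the operator $G_x\ge0$ for which $\tr(\varrho G_x)$ is the expectation of $Y_T$ when the record $x$ is continued from the state $\varrho$.
\end{itemize}
Then $\tr(\varrho G_x)\le H(\varrho,y_x)$ for every state $\varrho$. Moreover $\sum_xp_x=1$ and
\[
\EE_\rho[Y_T]=\sum_x\tr(\nu_xG_x),\qquad
\sum_x\nu_x^\hh=\overline\Phi^*(\rho^\hh),\qquad
\sum_xp_x(y_x-y)^+\le2aJ\le\frac R8 .
\]
The second relation follows from \eqref{eq:nosig}, and the third from $Y_k\le Y_{k-1}+\xi_k^+$.

The records with $y_x>y+R$ have total weight at most $1/8$. Their contribution to $\EE_\rho[Y_T]$ is therefore at most
\[
\theta\sum_{x:\,y_x>y+R}p_x\big((y+R)+(y_x-y)\big)\le\frac\theta4(y+R).
\]
To the other records we apply Lemma \ref{lem:dec} with $\bar\rho=\overline\Phi^*(\rho^\hh)$. We may take $\lambda_0=2(y+R)$ by \eqref{eq:Hworst}, and $\lambda_1=2\theta(y+R)$ by the definition of $\theta$. In view of \eqref{eq:mix}, these records contribute at most $(4dr+\theta/4)(y+R)$. Taking suprema gives $\theta\le4dr+\theta/2$, which proves \eqref{eq:harnack}.

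\step{3. Second moment bound.}
We start a new gambler at every time. For $1\le k\le t$ let
\[
Y^{(k)}_t=(Z_t-Z_{k-1})\,1_{\{Z_j>Z_{k-1}\text{ for all }k\le j\le t\}} .
\]
On every record we have
\begin{equation}\label{eq:ladder}
(Z_t^+)^2\le2\sum_{k=1}^t\xi_k^+\,Y^{(k)}_t .
\end{equation}
Indeed, for a level $0\le z<Z_t$, let $k$ be the largest index in $\{1,\dots,t\}$ with $Z_{k-1}\le z$. Then $Z_j>z$ for $k\le j\le t$, so $Y_t^{(k)}\ge Z_t-z$. The levels which lead to a given $k$ lie in $[Z_{k-1},Z_k)$, a set of length $\xi_k^+$. Integrating $Z_t-z$ over $z$ gives \eqref{eq:ladder}.

Let $T\le n$ be a stopping time. Given the first $k$ outcomes, and on the event $\{T\ge k\}$, the variable $Y_T^{(k)}$ is the final capital of a gambler who starts from $\rho_k$ with $\xi_k^+\le2c$. By \eqref{eq:harnack}, its conditional expectation is at most $8dr(2c+R)=K/(4a)$. The event $\{T\ge k\}$ depends only on the first $k-1$ outcomes, so $\EE_\rho[\xi_k^+1_{\{T\ge k\}}]\le2a\,\PP_\rho(T\ge k)$. Thus \eqref{eq:ladder} yields, for all states and strategies,
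\begin{equation}\label{eq:second}
\EE_\rho\Big[\big((S_T-wT)^+\big)^2\Big]\le K\,\EE_\rho[T]\qquad\text{if }T\le n\text{ and }w_{n+J}\le w\le a .
\end{equation}
In particular, this holds with $w=v_+$ for every bounded stopping time.

\step{4. The optimal mean.}
Take $w=w_{n+J}$. By \eqref{eq:second},
\begin{equation}\label{eq:Vup}
V_n(\rho)\le nw_{n+J}+\sqrt{Kn}\le nv_++\sqrt{Kn}.
\end{equation}
Let $w'<w$. By the definition of $w_{n+J}$, every state admits a strategy and a stopping time $1\le T\le n+J$ for which $S_T-w'T$ has positive expectation. Run such trials one after another, choosing each for the current conditional state. Let $T^*$ be the first time, not earlier than a given $L\ge1$, at which a trial ends. Whether a trial is started is decided by the earlier outcomes, so $\EE_\rho[S_{T^*}-w'T^*]\ge0$. Also $0\le T^*-L\le n+J$. Conditioning at time $L$, applying \eqref{eq:second} to the next $n$ steps and bounding any further steps trivially, we get $\EE_\rho[Z_{T^*}-Z_L]\le\sqrt{Kn}+2aJ$. Letting $w'$ increase to $w$, we obtain
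\begin{equation}\label{eq:Vlow}
V_L(\rho)\ge Lw_{n+J}-\sqrt{Kn}-2aJ\qquad\text{for all }L,n\ge1 .
\end{equation}
Inequalities \eqref{eq:Vup} and \eqref{eq:Vlow} show that $V_L(\rho)/L\to v_+$ for every $\rho$.

Applying the first inequality in \eqref{eq:Vup} to consecutive blocks of length $n$ now gives $nv_+\le nw_{n+J}+\sqrt{Kn}$. Hence \eqref{eq:Vlow} with $L=n$ yields
\[
V_n(\rho)\ge nv_+-2\sqrt{Kn}-2aJ .
\]
Since $K\ge4a^2J$, this proves point 2 for $n\ge J$. For $n<J$ we have directly $|V_n(\rho)-nv_+|\le2an\le\sqrt{Kn}$.

\step{5. Upper tail.}
From now on $Z_k=S_k-kv_+$. For $y>0$, let $T_y\le\infty$ be the first time at which $Z_k\ge y$. By \eqref{eq:second}, $\PP_\rho(T_y\le t)\le Kt/y^2$ for all $t\ge0$. So for $\lambda>0$, and for all states and strategies,
\[
\EE_\rho[e^{-\lambda T_y}]=\int_0^\infty\lambda e^{-\lambda t}\,\PP_\rho(T_y\le t)\,dt\le\frac K{\lambda y^2}.
\]
Cut the path of $Z$ into successive climbs, each ending when $Z$ has risen by at least $y$ since that climb began. A climb gains less than $y+2c$. Thus $\max_{k\le n}Z_k\ge N(y+2c)$ requires $N$ climbs to be completed by time $n$. By successive conditioning and Markov's inequality, this has probability at most $e^{\lambda n}(K/(\lambda y^2))^N$. With $\lambda=N/n$ and $y=e\sqrt{Kn/N}$ we find, for every integer $N\ge1$,
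\begin{equation}\label{eq:int}
\PP_\rho\Big(\max_{k\le n}Z_k\ge e\sqrt{KnN}+2cN\Big)\le e^{-N}.
\end{equation}
Let $N$ be the integer part of $n\gamma^2/(8K+4c\gamma)$. If $N=0$, then \eqref{eq:main} is trivial. Otherwise, with $t=8K/(8K+4c\gamma)$, the threshold in \eqref{eq:int} is at most $n\gamma(\sqrt t+(1-t)/2)\le n\gamma$. This proves point 1.

\step{6. A strategy which stays close to the optimum.}
Put $L=\lceil n/N\rceil\le2n/N$ and $y=72\sqrt{KL}$. By point 2, every state admits a strategy with $\EE[Z_L]\ge-4\sqrt{KL}$. Run it until the time $T$ at which $Z$ first becomes $\le-y$ or $L$ steps have elapsed. We call this a round, and say that it fails if $Z_T\le-y$. Applying \eqref{eq:second} after and before $T$, we get
\[
-4\sqrt{KL}\le\EE[Z_L]\le\EE[Z_T]+\sqrt{KL}\le2\sqrt{KL}-y\,\PP(\text{failure}).
\]
So a round fails with probability at most $1/12$.

Play successive rounds, each chosen for the current conditional state. The probability that at least $N$ of the first $2N$ rounds fail is at most $\binom{2N}{N}12^{-N}\le e^{-N}$. Outside this event, these rounds last at least $n$ steps in total. Within a round, $Z$ never falls more than $y+2c$ below its initial value, and hence
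\[
\min_{k\le n}Z_k\ge-2N(y+2c)\ge-204\sqrt{KnN}-4cN .
\]
Together with \eqref{eq:int}, this proves point 3.
\end{proof}

\subsection{Optimality of the Dimensional Factor}\label{ss:opt}

The exponents in \cite{GGG} contain no explicit dimensional factor. We show that this feature is lost under adaptivity. Consider the completely depolarising channel $\Phi(x)=\tr(x)\one/d$, for which $\sigma=\one/d$ and $\tau=\tau_2=\varepsilon=1$. For scores $\pm1$ and $\gamma\le1$, the bound \eqref{eq:main} is at most $\exp(1-n\gamma^2/(Cdr))$ with a universal constant $C$. The next result matches this exponent.

\begin{theo}\label{th:opt}
Let $1\le r\le d$ with $dr\ge17$, let $0<\gamma\le1/16$, and let $\Phi$ be completely depolarising. There exist a menu, depending on $\gamma$, with $\mm=\cc^r$ and scores $\pm1$, and a strategy, such that for all states $\mu$ on $\mm$ and all $n\ge2/\gamma^2$,
\[
\PP_{\sigma\otimes\mu}\big(S_n\ge n(v_++\gamma)\big)\ge\frac1{2dr}\exp\Big(-\frac{400\,n\gamma^2}{dr}\Big).
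\]
\end{theo}

\begin{proof}
We reward the experimenter for knowing the joint state of system and memory. This knowledge is lost at a rate just large enough to make its acquisition unprofitable.

\step{1. The menu.}
Set
\[
s=2\gamma\le\frac18,\qquad p=\frac2{dr-1}\le\frac18,\qquad\phi=40ps^2\le\frac5{64}.
\]
For $j\in\mathbb Z_d$, let $P_j$ be the projection onto $r^{-1/2}\sum_{l=0}^{r-1}\ket{j+l}\otimes\ket l$, and let $Q_j=(\one-P_j)/(dr-1)$. The $P_j$ are mutually orthogonal. The setting $j$ has outcomes $(\eta,j')\in\{\pm1\}\times\mathbb Z_d$, score $\eta$, and maps
\[
\Phi^*_{j,(\eta,j')}(\rho)=\frac{1+s\eta}{2d}\tr(\rho P_j)\big((1-\phi)P_{j'}+\phi Q_{j'}\big)
+\frac{1-s\eta}{2d}\tr\big(\rho(\one-P_j)\big)Q_{j'} .
\]
The averages of $P_{j'}^\hh$ and of $Q_{j'}^\hh$ over $j'$ both equal $\one/d$, so \eqref{eq:nosig} holds. The menu consists of these settings and of their versions preceded by a reset.

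\step{2. No strategy has a positive long-run mean.}
After any step, the conditional state has the form $\rho=tP_{j'}+(1-t)Q_{j'}$ with $0\le t\le1$. Let $j$ be the next setting, and let $q$ be the expectation of $P_j$ after the reset, if there is one. We claim that
\begin{equation}\label{eq:q}
q\le\max\{t,p\}.
\end{equation}
Without a reset, $q$ equals $t$ or $(1-t)/(dr-1)$. A reset has no effect if $r=1$. If $r\ge2$, after a reset we have
\[
q\le\frac{\|\rho^\hh\|}{r}\le\frac t{r^2}+\frac1{dr-1}\le\frac{t+p}2 ,
\]
and \eqref{eq:q} follows.

The next score $\eta$ has mean $s(2q-1)$, and the next value of $t$ is
\[
t'=\bar q\,\frac{1+s\eta}{1+s\eta(2q-1)},\qquad\text{where }\bar q=(1-\phi)q .
\]
Conditionally on the past,
\[
\EE[t']=\bar q,\qquad t'\ge\frac79\bar q,\qquad
{\rm Var}(t')=\frac{4s^2\bar q^2(1-q)^2}{1-s^2(2q-1)^2}\le5s^2\bar q^2 .
\]
Let $\psi(t)=0$ for $t\le p$ and $\psi(t)=t-p-p\log(t/p)$ for $t\ge p$. Then $\psi'(t)=(1-p/t)^+$, and $0\le\psi''(t)\le p/t^2$ for $t\ne p$. Taylor's formula gives $\EE[\psi(t')]\le\psi(\bar q)+5ps^2$. With $M=1/(15ps)$, we obtain
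\[
\EE[\eta+M\psi(t')]-M\psi(q)\le2sq-\tfrac23s+M\big(\psi(\bar q)-\psi(q)\big).
\]
The right-hand side is nonpositive if $q\le1/3$. If $q>1/3$, then $\bar q\ge1/4\ge2p$, so $\psi'\ge1/2$ on $[\bar q,q]$. The last term is then at most $-M\phi q/2=-\frac43sq$, and the right-hand side is again nonpositive.

By \eqref{eq:q}, $\psi(q)\le\psi(t)$. Writing $t_k$ for the value of $t$ after $k$ steps, we conclude that $(S_k+M\psi(t_k))_{k\ge1}$ is a supermartingale under every strategy. Since $\psi$ is bounded on $[0,1]$, it follows that $v_+\le0$.

\step{3. A long run of luck.}
Start with $j=0$, and afterwards always choose the label $j'$ which has just been observed. We have $\tr((\sigma\otimes\mu)P_0)=1/(dr)$. Keeping only the term containing $(1-\phi)P_{j'}$ at each step gives
\[
\PP_{\sigma\otimes\mu}(\eta_1,\dots,\eta_n)\ge\frac{(1-\phi)^n}{dr}\prod_{k=1}^n\frac{1+s\eta_k}2 .
\]
By Hoeffding's inequality, a sum of $n$ independent signs with mean $2\gamma$ is at least $n\gamma$ with probability at least $1-e^{-n\gamma^2/2}\ge1/2$. Finally, $\phi=320\gamma^2/(dr-1)$, so $-\log(1-\phi)\le\phi/(1-\phi)\le400\gamma^2/(dr)$. As $v_+\le0$, the theorem follows.
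\end{proof}

The example also explains why we did not use a Poisson equation. Suppose that a function $g$ on states satisfies $\EE_\rho[S_1+g(\rho_1)]\le v_++g(\rho)$ for all settings and states. Then its oscillation is at least $V_n(P_0)-nv_+$ for every $n$. The strategy of step 3 gives
\[
V_n(P_0)-nv_+\ge s\sum_{k=0}^{n-1}\big(2(1-\phi)^k-1\big)\ge sn(1-n\phi).
\]
For $n$ close to $1/(2\phi)$ this is of order $dr/s$. It diverges as $s\to0$, although $\Phi$, $r$ and $c$ stay fixed.

\section{Unbiased Adaptive Measurements}\label{sec:unb}

\subsection{Dimension-free Bernstein-type Inequality}

We call a menu \emph{unbiased} if $v_-=v_+$. An example is a family of different measurements which all give unbiased estimates of the same probe observable. After subtracting a constant from $f$, we may assume that the common value is zero.

\begin{theo}\label{th:free}
Assume (H) and fix a menu with $v_-=v_+=0$. Let $B\in\MM$ satisfy
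\[
\sum_{i\in I_\alpha}f(\alpha,i)^2\,\Phi_{\alpha,i}(\one)\le B\otimes\one\le c^2\one\qquad\text{for all settings }\alpha,
\]
and put $b^2=\tr(\sigma B)$. Then for all states $\rho$ on $\hh$ and $\mu$ on $\mm$, all strategies, all $n\ge1$ and all $\gamma>0$,
\begin{equation}\label{eq:free}
\PP_{\rho\otimes\mu}(S_n\ge n\gamma)\le4N_\rho\exp\Big(-\frac{n\gamma^2}{64\,\tau_2\,(4b^2+c\gamma)}\Big),
\end{equation}
where $N_\rho=\|\rho\|_*=\|\sigma^{-\frac12}\rho\sigma^{-\frac12}\|_2$.
\end{theo}

The choice $B=c^2\one$ is always allowed. For a single setting and $\mm=\cc$, one can take $b^2$ equal to the stationary variance of the score.

\begin{proof}
Under an adaptive strategy there is no tilted transition operator. We work instead with the tilted state, averaged over time.

\step{1. Rigidity of unbiased menus.}
Write $F_\alpha=\sum_if(\alpha,i)\Phi_{\alpha,i}(\one)$. Fix a setting $\beta$ which begins with a reset, so that $F_\beta=F\otimes\one$ for some $F\in\MM$. By Kadison's inequality $F^2\le B$, and hence $\|F\|_2\le b$.

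Take any strategy, start from $\sigma\otimes\mu$, and repeat its first $k+1$ steps periodically, resetting the memory to $\mu$ at the beginning of each period. By \eqref{eq:nosig}, every period starts from the average state $\sigma\otimes\mu$. The resulting long-run mean is $\EE_{\sigma\otimes\mu}[S_{k+1}]/(k+1)$, and it lies in $[v_-,v_+]$. Therefore $\EE_{\sigma\otimes\mu}[S_{k+1}]=0$ for every strategy. In particular $\tr(\sigma F)=0$.

Now compare a strategy with the one obtained from it by using $\beta$ after one particular record of length $k$. Both give $S_{k+1}$ zero expectation. It follows that, $\PP_{\sigma\otimes\mu}$-almost surely,
\begin{equation}\label{eq:rigid}
\EE[f(\alpha_{k+1},X_{k+1})\mid X_1,\dots,X_k]=\tr(\rho_k^\hh F).
\end{equation}

\step{2. Reweighting an ensemble.}
The following estimate holds for an arbitrary decomposition of a state. This is what allows us to ignore the strategy.

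\begin{lemma}\label{lem:ens}
Let $\varrho=\sum_xp_x\varrho_x$ be a countable convex combination of states on $\hh$, and let $(g_x)$ be a bounded family of real numbers. Then
\[
\Big\|\sum_xp_xg_x\varrho_x\Big\|_*\le\Big(\sum_xp_xg_x^2\Big)^{\frac12}+\|g\|_\infty\|\varrho-\sigma\|_* .
\]
\end{lemma}

\begin{proof}
The operators $M_x=p_x\varrho^{-1/2}\varrho_x\varrho^{-1/2}$ sum to the support projection of $\varrho$. Hence $G=\sum_xg_xM_x$ satisfies $\|G\|\le\|g\|_\infty$ and, by Kadison's inequality, $\tr(\varrho G^2)\le\sum_xp_xg_x^2$. Put $W=\varrho^{1/2}\sigma^{-1/2}\varrho^{1/2}$. The norm to be estimated is
\[
\|\varrho^{\frac12}G\varrho^{\frac12}\|_*=\tr(WGWG)^{\frac12}\le\|WG\|_\HS\le\tr(\varrho G^2)^{\frac12}+\|G\|\,\|W-\varrho^{\frac12}\|_\HS .
\]
Since $\tr(W^2)=\|\varrho\|_*^2=1+\|\varrho-\sigma\|_*^2$, we have
\[
\|W-\varrho^{\frac12}\|_\HS^2=\|\varrho-\sigma\|_*^2+2-2\tr(\varrho^{\frac32}\sigma^{-\frac12}).
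\]
It remains to see that the last trace is at least $1$. Let $\lambda_i$ be the nonzero eigenvalues of $\varrho$, let $\sigma_j$ be the eigenvalues of $\sigma$, and let $t_{ij}$ be the squared overlaps of the corresponding orthonormal eigenvectors. Jensen's inequality for the probability weights $\lambda_it_{ij}$ gives
\[
\tr(\varrho^{\frac32}\sigma^{-\frac12})=\sum_{i,j}\lambda_it_{ij}\Big(\frac{\sigma_j}{\lambda_i}\Big)^{-\frac12}\ge\Big(\sum_{i,j}t_{ij}\sigma_j\Big)^{-\frac12}\ge1 .\qedhere
\]
\end{proof}

\step{3. A bound on the generating function.}
Fix a real $u$ with $\tau_2c|u|\le1/8$, and put
\[
z_0=\big(1+4\tau_2u^2b^2+1/n\big)^{-1}.
\]
For a strategy, a state $\mu$, an integer $\ell\ge0$ and $0<z\le z_0$, let
\[
\mathcal M(z)=\sum_{k\ge0}z^k\,\EE_{\sigma\otimes\mu}\big[e^{u(S_{\ell+k}-S_\ell)}\big].
\]
We show that
\begin{equation}\label{eq:apriori}
\mathcal M(z)<\infty\quad\Longrightarrow\quad\mathcal M(z)\le n/z_0 .
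\end{equation}
Let $\mathsf E$ denote the expectation over $k$ and the record of length $\ell+k+1$, in which the probability of each record is multiplied by $z^ke^{u(S_{\ell+k}-S_\ell)}/\mathcal M(z)$. Write $f$ for the score of step $\ell+k+1$, and set
\[
g=e^{uf}-1,\qquad\varrho=\mathsf E[\rho^\hh_{\ell+k}],\qquad\Delta=\mathsf E[g\,\rho^\hh_{\ell+k+1}],\qquad\chi=\|\varrho-\sigma\|_* .
\]
By \eqref{eq:nosig}, $\mathsf E[\rho^\hh_{\ell+k+1}]=\Phi^*(\varrho)$ and $\EE_{\sigma\otimes\mu}[\rho_\ell^\hh]=\sigma$. Separating the term $k=0$ in $\varrho$, and then taking the trace, gives
\begin{equation}\label{eq:renew}
\varrho=\frac\sigma{\mathcal M(z)}+z\big(\Phi^*(\varrho)+\Delta\big),\qquad
\frac1{\mathcal M(z)}=1-z\big(1+\mathsf E[g]\big).
\end{equation}
Thus $(\Id-z\Phi^*)(\varrho-\sigma)=z(\Delta-\tr(\Delta)\sigma)$, and \eqref{eq:res} yields $\chi\le\tau_2\|\Delta\|_*$.

We have $|g|\le\frac43|uf|$ because $|uf|\le1/8$. Since $\|B\|_2\le cb$, we also have
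\[
\mathsf E[f^2]\le\tr(\varrho B)\le b^2+cb\chi\le(b+c\chi/2)^2 .
\]
Apply Lemma \ref{lem:ens} to the states $\rho^\hh_{\ell+k+1}$, whose mean satisfies $\|\Phi^*(\varrho)-\sigma\|_*\le\chi$. We obtain
\[
\chi\le\tfrac43\tau_2|u|\big(b+\tfrac32c\chi\big)\le\tfrac43\tau_2|u|b+\tfrac14\chi .
\]
Hence $\chi\le2\tau_2|u|b$ and $\mathsf E[f^2]\le\frac54b^2$. By \eqref{eq:rigid}, $|\mathsf E[f]|=|\tr((\varrho-\sigma)F)|\le\chi b$. Therefore
\[
\mathsf E[g]\le u\,\mathsf E[f]+u^2\,\mathsf E[f^2]\le4\tau_2u^2b^2 .
\]
The second identity in \eqref{eq:renew} now gives $1/\mathcal M(z)\ge1-z_0(1+4\tau_2u^2b^2)=z_0/n$, which is \eqref{eq:apriori}.

\step{4. Convergence of the series.}
Let $U(z)$ be the supremum of $\sum_kz^k\EE_\omega[e^{uS_k}]$ over all strategies and all states $\omega$ on $\hh\otimes\mm$. Then $\mathcal M(z)\le U(z)$, and $U(z)<\infty$ for $z<e^{-|u|c}$.

Suppose that $z\le z_0$ and $U(z)<\infty$. By \eqref{eq:dom}, $\omega\le r\|\sigma^{-1}\|\,\sigma\otimes\omega^\mm$. So \eqref{eq:apriori} with $\ell=0$ gives $U(z)\le C$, where $C=r\|\sigma^{-1}\|n/z_0>1$. Conditioning at time $k$ shows that the tails $t_k=\sum_{j\ge k}z^j\EE_\omega[e^{uS_j}]$ satisfy $t_k\le C(t_k-t_{k+1})$. Hence $t_k\le C(1-1/C)^k$, and $U(z')<\infty$ for all $z'<z/(1-1/C)$.

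Since $C$ does not depend on $z$, finitely many repetitions of this argument give $U(z_0)<\infty$. Thus $\mathcal M(z_0)\le n/z_0$, and consequently
\begin{equation}\label{eq:cesaro}
\frac1n\sum_{k=0}^{2n-1}\EE_{\sigma\otimes\mu}\big[e^{u(S_{\ell+k}-S_\ell)}\big]\le z_0^{-2n}\le\exp\big(2+8n\tau_2u^2b^2\big).
\end{equation}

\step{5. Chernoff bound.}
If $S_n\ge n\gamma$, then for each $0\le j<n$ either $S_{n+j}\ge n\gamma/2$ or $S_{n+j}-S_n\le-n\gamma/2$. Average over $j$, and apply Markov's inequality and \eqref{eq:cesaro}, once with $\ell=0$ and $u>0$, and once with $\ell=n$ and $-u$. This gives
\[
\PP_{\sigma\otimes\mu}(S_n\ge n\gamma)\le2\exp\Big(2-\frac{nu\gamma}2+8n\tau_2u^2b^2\Big).
\]
The value $u=\gamma/(8\tau_2(4b^2+c\gamma))$ is admissible, and it makes the right-hand side at most $2\exp(2-nu\gamma/4)$.

Finally, there is an operator $0\le E\le\one$ on $\hh$ such that $\PP_{\rho\otimes\mu}(S_n\ge n\gamma)=\tr(\rho E)$ for all $\rho$. We have $\tr(\rho E)\le N_\rho\|E\|_2\le N_\rho\tr(\sigma E)^{1/2}$. Since $\sqrt2\,e<4$, inequality \eqref{eq:free} follows.
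\end{proof}

\subsection{Comparison with Non-adaptive Bounds}

If $\Phi^\dagger\Phi$ is irreducible with spectral gap $\varepsilon$, then the restriction of $\Phi$ to $\mathcal F$ has KMS norm $\sqrt{1-\varepsilon}$, so $\tau_2\le2/\varepsilon$. For a single setting, Theorem \ref{th:free} therefore gives \cite[Theorem 3]{GGG} up to universal constants. Unlike that result, it applies to every irreducible channel, including periodic ones. For classical chains without adaptivity, the bound of \cite{HL} has the same dependence on $\tau_2$, with $cb$ in the place of $b^2$; see also \cite{Zh}.

\section{Extensions and Applications}\label{sec:ext}

\subsection{Feedback}\label{ss:fb}

We now let the experimenter act on the system. Condition \eqref{eq:nosig} is replaced by the normalisation $\sum_i\Phi_{\alpha,i}(\one)=\one$, while the other definitions of Subsection \ref{ss:model} are unchanged. This covers both measurement-based and coherent feedback.

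\medskip\noindent
{\bf Hypothesis (H$'$):} some finite convex combination $\Phi^*$ of the channels
\[
x\mapsto\Big(\sum_i\Phi^*_{\alpha,i}(x\otimes\mu)\Big)^{\hh},\qquad\alpha\text{ a setting},\ \mu\text{ a state on }\mm,
\]
is irreducible.
\medskip

For instance, (H$'$) holds if the uncontrolled dynamics is irreducible and switching off the control is on the menu. Under (H$'$) there exist an integer $J\ge1$ and $\kappa<\infty$ such that
\begin{equation}\label{eq:kappa}
\frac1J\sum_{j=0}^{J-1}\Phi^{*j}(\omega)\ge\frac{\one}{\kappa}\qquad\text{for all states $\omega$ on }\hh .
\end{equation}
Indeed, by irreducibility the support of the left-hand side grows strictly with $J$ until it equals $\hh$. So $J=d$ works, and $\kappa$ is provided by compactness.

\begin{theo}\label{th:fb}
For a menu with feedback which satisfies (H$\,'$), all three statements of Theorem \ref{th:main} hold with $K=8\kappa r\,a(2c+aJ)$, where $(J,\kappa)$ is any pair satisfying \eqref{eq:kappa}.
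\end{theo}

\begin{proof}
Define $\overline\Phi$ with the present $\Phi$ and $J$. In step 1 of the proof of Theorem \ref{th:main}, draw the first $j$ settings and resets independently, with the weights given by (H$'$). Inequality \eqref{eq:worst} holds for each draw, and hence on average. This proves \eqref{eq:Hworst} as before.

By \eqref{eq:dom} and \eqref{eq:kappa}, every state satisfies $\rho\le\kappa r\,\bar\omega\otimes\rho^\mm$. The gambler's capital is nonnegative, so
\[
H(\rho,y)\le\kappa r\,(y+2c+2aJ)\le K/(4a)\qquad\text{for }y\le2c .
\]
This replaces step 2. Steps 3 to 6 do not use \eqref{eq:nosig}, and the inequality $K\ge4a^2J$ needed in step 4 still holds.
\end{proof}

\subsection{Counting Observables}

Suppose that the score vanishes unless a detector clicks, and that a click has probability at most $q$ per step, for all settings and states. Then $a\le cq$. Under the assumptions of Theorem \ref{th:main}, inequality \eqref{eq:second} applied to $f$ and $-f$ gives, for every strategy,
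\[
\EE_\rho\Big[{\rm dist}\big(S_n,[nv_-,nv_+]\big)^2\Big]\le2Kn\le C\,dr\,c^2\,nq\,(1+q\tau),
\]
with a universal constant $C$. This is an adaptive counterpart of the inverse thermodynamic uncertainty relation of \cite{BGGG}, which bounds the variance of a classical flux in terms of the largest jump rate and a relaxation time. The bound involves $n$, $q$ and $\tau$ only through $nq$ and $q\tau$, so it does not deteriorate when a continuous time model is discretised more finely.

\subsection{Parameter Estimation}

Let the interaction depend on an unknown parameter $\vartheta$, with (H) satisfied for each value. The maps $\Phi_{\alpha,i}$ then depend on $\vartheta$, while the labels of the settings and the scores do not. By \eqref{eq:int}, for every integer $N\ge1$ the set
\[
\Big\{\vartheta:\ {\rm dist}\Big(\frac{S_n}n,\,[v_-(\vartheta),v_+(\vartheta)]\Big)<e\sqrt{\frac{K(\vartheta)N}n}+\frac{2cN}n\Big\}
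\]
contains the true parameter with probability at least $1-2e^{-N}$. Its construction requires no knowledge of the initial state or of the rule by which the measurements were chosen.

If $v_-(\vartheta)=v_+(\vartheta)=\vartheta$, we can instead apply Theorem \ref{th:free} to the scores $\pm(f-\vartheta)$. For product initial states, this gives error bounds for the estimator $S_n/n$ whose exponent has no dimensional factor, however the measurements are adapted.

\section{Conclusions and Outlook}\label{sec:con}

In finite dimension and discrete time, irreducibility is enough to confine bounded time averages to the interval of attainable long-run means, up to Bernstein-type fluctuations. This holds for all adaptive strategies with a resettable quantum memory. When the interval is a single point, the exponent can be chosen independently of the dimension. In general it loses a factor $dr$, and this loss cannot be avoided.

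Several questions remain. The factor $dr$ in Theorem \ref{th:main} is optimal for $\tau=1$. The linear dependence on $\tau$ is optimal for $d=2$, as a slowly flipping classical two-state chain shows. We do not know whether the product $dr\tau$ is necessary when both factors are large. Our proofs also use that the score is additive and is seen by the experimenter, so they do not cover currents in unmonitored channels or nonlinear functionals of the conditional state. Finally, we have not treated continuous time directly, and adaptive homodyne detection would require a version of the argument for unbounded scores.

\end{document}
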